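# How many examples does belief merging need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The reliability of information sources can be inferred from past mergings and then used in later ones. This article determines how many past mergings are needed, when they are free of errors and drawn independently from the same arbitrary distribution as the later ones. The semantics is priority base merging of $m\ge32$ sources, with ties allowed. Each merging has at most $k$ maximally consistent subsets, where $k\ge32$, and a wrong result is tolerated with probability $\varepsilon\le1/48$.

Inferring a priority ordering and merging by it takes $\Theta(\frac m\varepsilon\log\min\{m,k/\varepsilon\})$ examples. The best predictor, with no limit on running time, takes $\Theta(\frac m\varepsilon\log\min\{m,\log k\})$. For $k=m$, committing to an ordering therefore costs $\log m$ where $\log\log m$ suffices.

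## 1 Introduction

Merging conflicting information requires knowing how reliable its sources are. Reliability is expressed by weights when merging minimizes a sum of distances [11], and by a priority ordering when it selects maximally consistent subsets, or *maxsets* [4, 15].

Liberatore [13] proposed deriving reliability from an example: some formulae together with the correct outcome of their merging. The purpose is to merge correctly what the same sources say later. That work studies whether one example has an explanation. It does not ask when the explanation can be trusted on the next merging.

**Example 1.** *Several databases are integrated every night, and an operator repairs the outcome every morning. The repairs tell something about the reliability of the databases. After how many nights can the operator stop, if one wrong integration in a hundred is acceptable?*

A single example is insufficient even in very simple cases:

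- three sources provide $x$, $\neg x$ and $\mathsf{true}$, and the correct result is $x$;
- the first is therefore more reliable than the second, but nothing is known of the third;
- they next provide $y$, $\mathsf{true}$ and $\neg y$;
- each of $y$, $\neg y$ and $\mathsf{true}$ is the result under some ordering that explains the example.

Two questions arise. How many examples are needed? Is passing through an ordering the best way to use them?

Both are answered here for error-free examples drawn independently from an arbitrary distribution. Let $m$ be the number of sources, $k$ a bound on the number of maxsets in each merging, and $\varepsilon$ the tolerated probability of a wrong result. For $m,k\ge32$ and $\varepsilon\le1/48$, the worst-case numbers of examples are as follows.

| Semantics | What is inferred | Examples |
|---|---|---|
| weighted sum, integer distances | weights | at most $\lceil m/\varepsilon\rceil$ |
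| priority base merging | an ordering | $\Theta(\frac m\varepsilon\log\min\{m,k/\varepsilon\})$ |
| priority base merging | only the next result | $\Theta(\frac m\varepsilon\log\min\{m,\log k\})$ |

The first row follows from known results and is included for comparison. The other two are the contribution of this article. They show that inferring an ordering is not optimal, although the examples are generated by one. Running time is not considered.

The main step is a bound on the number of ways orderings can select and exclude given maxsets (Theorem 2). It also applies to a single example. Liberatore [13] proved that every disjunction of maxsets is obtainable if the maxsets are at most three or are Berge-acyclic. Corollary 2 shows that no condition can give this guarantee beyond $O(m\log\log m)$ maxsets.

The closest earlier bounds concern other semantics. Kuželka, Davis and Schockaert [12] proved that the stratifications of $m$ formulae have Vapnik–Chervonenkis (VC) dimension $\Theta(m\log m)$ under possibilistic entailment. Schmitt and Martignon [18] proved that lexicographic strategies on $m$ cues, which have no ties in priority, have dimension $m$. For priority base merging, the corresponding dimension turns out to be $\Theta(m\log\min\{m,\log k\})$ in the range above. Later work by Liberatore [14] assesses reliability when no example is available.

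Daniely and Shalev-Shwartz [6] discovered that an optimal learner may have to leave the class that generates the data. Bousquet et al. [3] related the cost of remaining in the class to a Helly number. Section 5 adapts the idea behind their lower bounds.

Section 2 defines the setting and Section 3 deals with weights. Section 4 proves the bounds for arbitrary predictors, and Section 5 those for predictors that infer an ordering.

## 2 Preliminaries

The sources are $V=\{1,\ldots,m\}$. A *profile* $K=(K_1,\ldots,K_m)$ comprises a consistent propositional formula for each source. Its maxsets are the maximal sets of sources whose formulae are jointly consistent. A *$k$-profile* has at most $k$ maxsets. The symbol $\log$ denotes the logarithm in base two.

An *ordering* is a function $r$ from sources to positive integers, called ranks. Lower ranks are more reliable, and ties are allowed. Only the comparisons between ranks matter, so at most $m^m$ orderings need to be distinguished. The least rank in a nonempty set $X$ is denoted $r(X)$.

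A maxset $M$ *beats* another maxset $N$ if
$$r(M\setminus N)<r(N\setminus M).$$
Equivalently, in the first priority class where they differ, the part of $M$ strictly contains the part of $N$. The result of merging is the disjunction of the unbeaten maxsets. Maxsets are consistent and pairwise inconsistent, so this formula can be identified with the set $\Delta_r(K)$ of unbeaten maxsets.

Profiles can be specified by their maxsets.

**Lemma 1** (Liberatore [13]). *Every family of subsets of $V$ that covers $V$, and has no member contained in another, is the family of maxsets of some profile.*

One such profile is fixed for each family. When a family does not mention some sources, they provide $\mathsf{true}$. This adds them to all maxsets and changes no comparison. In the *trivial* profile all sources provide $\mathsf{true}$.

An ordering $r$ and a distribution over $k$-profiles are hidden. Profiles $K^1,\ldots,K^{n+1}$ are drawn independently from the distribution. A *predictor* receives the $n$ examples $(K^i,\Delta_r(K^i))$ with $i\le n$, and the new profile $K^{n+1}$. It may be randomized. Its *error* is the probability that it does not return $\Delta_r(K^{n+1})$.

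A predictor *infers an ordering* if it computes some ordering $q$ from the examples alone and returns $\Delta_q(K^{n+1})$.

**Definition 1.** *The number $n_{\rm any}(m,k,\varepsilon)$ is the least $n$ such that some predictor has error at most $\varepsilon$ for all hidden orderings and distributions. The number $n_{\rm ord}(m,k,\varepsilon)$ is the same for predictors that infer an ordering.*

Constants in asymptotic notation are absolute.

## 3 Weighted sum

In this section only, positive integer weights $w_1,\ldots,w_m$ are hidden in place of an ordering. Merging selects the interpretations $I$ that minimize $\sum_v w_v\,d(I,K_v)$. The following is an instance of a theorem of Calafiore and Campi [5].

**Theorem 1.** *For every integer-valued distance, some predictor that infers weights has error at most $m/(n+1)$.*

*Proof.* Each example defines a polyhedron of real weight vectors by three requirements:

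- all weights are at least one;
- the models of the result have the same weighted distance;
- every other interpretation has a weighted distance larger by at least one.

The hidden weights satisfy these requirements. The predictor takes the vector of least Euclidean norm in all the polyhedra. This vector is rational, so it can be scaled to integers.

Let $w$ be this vector for all $n+1$ examples, the new one included. The polyhedra have a common point, but none in the open ball of radius $\|w\|$ around the origin. By Helly's theorem, at most $m$ of them already have none in the ball. Leaving out any other example still produces $w$, which is correct on that example. The bound follows by symmetry. ∎

An ordering without ties merges like the drastic distance with weights $2^{m-1},\ldots,2,1$. Hence $\lceil m/\varepsilon\rceil$ examples suffice to predict its results. The additional factors for arbitrary predictors in the next section are due to ties.

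## 4 Priority base merging

### 4.1 Properties of tests

A *test* is a $k$-profile $K$ together with one of its maxsets $N$. An ordering $r$ *passes* the test if $N\in\Delta_r(K)$, and *fails* it otherwise.

The *rules* of the test are the pairs $(X,Y)=(N\setminus M,\,M\setminus N)$, one for each other maxset $M$. A set of sources *breaks* the rule $(X,Y)$ if it intersects $Y$ but not $X$. It breaks a test if it breaks one of its rules.

Let $A_u=\{v\mid r(v)\le u\}$. Two facts are immediate:

- $r$ fails a test if and only if some $A_u$ breaks it;
- if two sets do not break a test, neither does their union.

Fix $D$ tests, and number them and their rules. The *pattern* of an ordering is the set of these tests that it passes. The aim is to count the patterns.

Each pattern is represented by an ordering $r$ that produces it and has the least possible sum of ranks. For a failed test $t$, let $u(t)$ be the least $u$ such that $A_u$ breaks $t$. Let $X_t$ be the first component of the first rule of $t$ broken by $A_{u(t)}$.

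**Definition 2.** *A source $v$ is* released *if $v\in X_t$ for some failed test $t$ with $u(t)=r(v)-1$. It is* held *if it is not released and $r(v)\ge2$. The set of held sources is $H$.*

Intuitively, a released source has been waiting for some test to fail. The next lemma shows that a held source is delayed by the passed tests.

**Lemma 2.** *If $B$ is a nonempty set of held sources of rank $u$, then $A_{u-1}\cup B$ breaks a passed test.*

*Proof.* Assume it does not, and decrease the ranks of $B$ by one. This replaces $A_{u-1}$ by $A_{u-1}\cup B$ and leaves the other sets $A_i$ unchanged. Passed tests remain passed.

A failed test $t$ with $u(t)\ne u-1$ is still broken by $A_{u(t)}$. If $u(t)=u-1$, then $B$ is disjoint from $X_t$ because its sources are not released. Therefore $A_{u-1}\cup B$ still breaks $t$.

The pattern is unchanged and the sum of ranks is smaller, a contradiction. ∎

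Every source outside $A_1$ is now *charged* to one test.

1. A released source $v$ is charged to the **last** failed test $t$ such that $v\in X_t$ and $u(t)=r(v)-1$.
2. The held sources of rank $u$ are charged one at a time. Let $B$ be the set of those not yet charged. By Lemma 2, $A_{u-1}\cup B$ breaks a rule $(X,Y)$ of a passed test. The set $A_{u-1}$ is disjoint from $X$ and does not break the rule, so it is disjoint from $Y$. Hence $Y\cap B$ is nonempty, and one of its sources is charged to that test.

Let $T^+$ and $T^-$ be the passed and the failed tests that receive some charge. The tests in $T^+$ suffice to recover the ranks of the held sources.

**Lemma 3.** *For every $u\ge1$, the set $A_u$ is the largest subset of $A_u\cup H$ that breaks no test in $T^+$.*

*Proof.* The set $A_u$ breaks no passed test. Suppose that $A\subseteq A_u\cup H$ breaks no test in $T^+$, and that its largest rank is $u'>u$. Then $A\cup A_{u'-1}$ breaks no test in $T^+$. This union is $A_{u'-1}\cup B'$ for a nonempty set $B'$ of held sources of rank $u'$.

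Let $v$ be the first source of $B'$ to be charged, and $(X,Y)$ the rule used for it. At that time all of $B'$ was uncharged, so $X$ is disjoint from $A_{u'-1}\cup B'$. Since $v\in Y$, this set breaks a test in $T^+$, a contradiction. ∎

### 4.2 Choices from menus

What remains to be specified is which sources are released by each test $t\in T^-$. They lie in $X_t$, which is one of at most $k$ sets. Although $X_t$ may be large, it contains no source released earlier. The next lemma shows that this limits the choices to about $\ln k$ per source.

**Lemma 4.** *Let $T$ be a finite set. For each $t\in T$, fix an integer $b_t\ge1$ and a* menu *of at most $k$ subsets of $V$. Let $\Omega$ be a set of sequences $(t_j,X_j,B_j)_{j=1}^{|T|}$ such that:*

1. *$t_1,t_2,\ldots$ lists each element of $T$ once, and $X_j$ is in the menu of $t_j$;*
2. *$B_j\subseteq X_j$ and $|B_j|=b_{t_j}$;*
3. *$X_j$ is disjoint from $B_1\cup\cdots\cup B_{j-1}$;*
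4. *within $\Omega$, the pair $(t_j,X_j)$ is a function of $(B_1,\ldots,B_{j-1})$.*

*Then $|\Omega|\le(e(1+\ln k))^m$.*

The proof computes an entropy along a randomly ordered list, a device used by Radhakrishnan [16].

*Proof.* Choose a sequence of $\Omega$ uniformly, and list each of $B_1,B_2,\ldots$ in uniformly random order. This gives distinct sources $c_1,\ldots,c_b$, where $b=\sum_t b_t\le m$. The list determines the sequence by conditions 2 and 4. Its entropy is therefore
$$\mathcal H=\ln|\Omega|+\sum_t\ln b_t!\,.\tag{1}$$

Define
$$h_i(v)=\Pr[c_i=v\mid c_1,\ldots,c_{i-1}],\qquad \Lambda_i(v)=h_1(v)+\cdots+h_i(v),$$
and extend both to sets by summing.

Let $X^{(i)}$ be the menu set from which $c_i$ is taken. It is determined by $c_1,\ldots,c_{i-1}$ and contains the support of $h_i$. Apply the chain rule, and then Gibbs' inequality against the distribution $\Lambda_i(v)/\Lambda_i(X^{(i)})$ on $X^{(i)}$:
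$$\mathcal H\le \mathbb E\sum_i\sum_v h_i(v)\ln\frac1{\Lambda_i(v)}\;+\;\mathbb E\sum_i\ln\Lambda_i(X^{(i)}).\tag{2}$$
Terms with $h_i(v)=0$ are omitted.

*The first term.* The function $\ln(1/x)$ is decreasing. For each source $v$ this gives
$$\sum_i h_i(v)\ln\frac1{\Lambda_i(v)}\le\int_0^{\Lambda_b(v)}\ln\frac1x\,dx\le1 .$$
The first term of (2) is therefore at most $m$.

*The second term.* For a fixed set $X$, let $Z_i(X)=e^{\Lambda_i(X)}$ if none of $c_1,\ldots,c_i$ is in $X$, and $Z_i(X)=0$ otherwise. Then $Z_0(X)=1$ and
$$\mathbb E[Z_i(X)\mid c_1,\ldots,c_{i-1}]=Z_{i-1}(X)\,e^{h_i(X)}(1-h_i(X))\le Z_{i-1}(X).$$
Thus $Z_i(X)$ is a supermartingale.

For $t\in T$, let $X_t$ be the set chosen from its menu, and $\sigma$ the number of sources listed before its turn. By condition 4, $\sigma$ is a bounded stopping time. By condition 3, $e^{\Lambda_\sigma(X_t)}=Z_\sigma(X_t)$. Optional stopping gives
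$$\mathbb E\,e^{\Lambda_\sigma(X_t)}\le\sum_{X\text{ in the menu of }t}\mathbb E\,Z_\sigma(X)\le k .$$
Hence $\mathbb E\,\Lambda_\sigma(X_t)\le\ln k$ by Jensen's inequality.

Each further step increases $\Lambda(X_t)$ by at most one. By Jensen's inequality again, the $j$-th step of the turn of $t$ contributes to the second term at most
$$\ln(\ln k+j)\le\ln j+\ln(1+\ln k).$$
The second term of (2) is therefore at most $\sum_t\ln b_t!+m\ln(1+\ln k)$.

The factorials cancel against (1), leaving $\ln|\Omega|\le m+m\ln(1+\ln k)$. ∎

### 4.3 Number of patterns

**Theorem 2.** *The number of patterns on $D$ tests is at most*
$$\bigl(23\,(1+2D/m)\,(1+\ln k)\bigr)^m .$$

*Proof.* The *sketch* of a pattern comprises the sets $A_1$, $H$, $T^+$ and $T^-$, and the number of sources charged to each test. The disjoint sets $A_1$ and $H$ can be chosen in $3^m$ ways. The rest is described by $2D$ nonnegative integers of sum at most $m$. The number of sketches is therefore at most
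$$3^m\binom{2D+m}{m}\le\bigl(3e(1+2D/m)\bigr)^m .$$

Fix a sketch. For a pattern having it, sort $T^-$ by $u(t)$, and by the numbering of the tests in case of equality. Call the resulting list $t_1,t_2,\ldots$. Let $X_j=X_{t_j}$, and let $B_j$ be the set of sources charged to $t_j$.

Lemma 4 is applied to these sequences. The menu of a test consists of the first components of its rules. Conditions 1 and 2 hold by construction.

For condition 3, let $v\in B_i$ with $i<j$, so that $r(v)=u(t_i)+1$. If $u(t_i)<u(t_j)$, then $v$ is in $A_{u(t_j)}$, which is disjoint from $X_j$. If $u(t_i)=u(t_j)$, then $v\notin X_j$ because $v$ was charged to the last possible test.

For condition 4, the ordering is reconstructed from the sketch by reading $B_1,B_2,\ldots$ in turn. The set $A_1$ is known. Given $A_1,\ldots,A_u$:

1. determine the tests $t\in T^-$ with $u(t)=u$, and their sets $X_t$;
2. read the set $B_j$ of each of them, in order; together these are the released sources of rank $u+1$;
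3. add these sources to $A_u\cup H$, obtaining $A_{u+1}\cup H$;
4. compute $A_{u+1}$ by Lemma 3.

The pair $(t_j,X_j)$ is computed before $B_j$ is read, which proves condition 4. The procedure also shows that the sequence determines $r$, and so the pattern.

Each sketch thus belongs to at most $(e(1+\ln k))^m$ patterns. The claim follows from $3e^2<23$. ∎

A set of $D$ tests is *shattered* if it has $2^D$ patterns. Let $D^*$ be the largest size of a shattered set, that is, the VC dimension of orderings on tests.

**Corollary 1.** $D^*\le m\cdot\min\{\log m,\ 2\log(69(1+\ln k))\}$.

*Proof.* The first bound holds because there are at most $m^m$ orderings. For the second, let $x=D^*/m$. Theorem 2 gives $2^x\le23(1+2x)(1+\ln k)$, and $1+2x\le3\cdot2^{x/2}$ for all $x\ge0$. ∎

The tests may also all come from the same profile.

**Corollary 2.** *If every nonempty disjunction of the maxsets of a profile is the result of merging with some ordering, then the profile has at most $2m\log(138(1+2\ln m))$ maxsets.*

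*Proof.* Let $k$ be the number of maxsets and $x=k/m$. The $k$ tests of the profile have $2^k-1$ patterns. Since $2^k-1\le m^m$, it follows that $k\le m^2$. Theorem 2 gives $2^x\le46(1+2x)(1+2\ln m)$, and the claim follows as in Corollary 1. ∎

### 4.4 Algorithm

A prediction is correct only if it is correct on all maxsets of the new profile at once. This turns out to cost no more than predicting a single test.

The method is the one-inclusion algorithm of Haussler, Littlestone and Warmuth [10], in its multiclass form [17, 6]. The analysis follows the shifting argument of Haussler [9]. It uses the following result of Alon [1] and Frankl [8]:

> For every family $U$ of subsets of a finite set, there is a family $U'$ closed under subsets such that $|U'|=|U|$ and, on every set $Y$, the family $U'$ has no more distinct intersections with $Y$ than $U$ has.

Fix a sequence of $k$-profiles $K^1,\ldots,K^{n+1}$. An *outcome* is the set $\{(i,N)\mid N\in\Delta_r(K^i)\}$ for some ordering $r$. For an outcome $f$, let $f_{-i}$ be $f$ without the pairs whose first element is $i$. The *questions* of $f$ are the $n+1$ pairs $(i,f_{-i})$. Different outcomes may share questions.

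**Lemma 5.** *If $n\ge D^*$, every outcome can be assigned $n+1-D^*$ of its questions so that no question is assigned twice.*

*Proof.* By Hall's theorem, it suffices to show that every set $U$ of outcomes has at least $(n+1-D^*)|U|$ questions in total.

Take $U'$ as above. A member $Y$ of $U'$ has $2^{|Y|}$ distinct intersections with the members of $U'$, and hence with those of $U$. The corresponding tests are shattered, so $|Y|\le D^*$.

The number of questions of $U$ with index $i$ is at least the number of distinct sets $Y_{-i}$ with $Y\in U'$. This is the number of members of $U'$ that contain no pair with first element $i$. Each member of $U'$ is counted for at least $n+1-D^*$ indices $i$, which proves the claim. ∎

**Algorithm 1.**

1. Insert the new profile among those of the examples, at a uniformly random position $i$.
2. Compute an assignment as in Lemma 5, by a rule that depends only on the resulting sequence of profiles.
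3. The results in the examples form a question with index $i$. If it is assigned to an outcome $f$, return $\{N\mid(i,N)\in f\}$. Otherwise, return any result.

The position $i$ is uniform and independent of the resulting sequence. The answer is correct whenever the question is assigned to the true outcome. The error is therefore at most $D^*/(n+1)$.

### 4.5 Profiles requiring many examples

The matching lower bound stores information in the order of the sources, and reads it back one bit for each profile.

**Lemma 6.** *Let $m,k\ge32$. There are $D=\Omega(m\log\min\{m,\log k\})$ $k$-profiles, each with two different designated results, such that each of the $2^D$ combinations of these results is produced by some ordering.*

*Proof.* Let $p$ be the largest prime not exceeding $\min\{m/3,\log k\}$. It is at least $5$, and at least half of this minimum by Bertrand's postulate. Let $J=\lceil(p-1)/4\rceil$ and $b=\lfloor\log p\rfloor$.

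A *block* has sources $x$ and $x'$ for each $x\in\mathbb Z_p$, and sources $s_1,\ldots,s_J$. For $C\subseteq\mathbb Z_p$, let $\mathrm{sum}(C)\in\{0,\ldots,p-1\}$ be the sum of its elements modulo $p$.

For $1\le j\le J$ and $0\le i<b$, the profile $K^{j,i}$ has these maxsets:

- $N=\mathbb Z_p$;
- $M_C=C\cup\{x'\mid x\notin C\}\cup\{s_j\}$, for every $C\subseteq\mathbb Z_p$ of size $2j$ such that bit $i$ of $\mathrm{sum}(C)$ is one.

Since $2j<p$, none of them contains another. They are at most $2^p\le k$.

Let $y_1,\ldots,y_J$ be arbitrary numbers of $b$ bits. There is a chain $\emptyset=C_0\subset C_1\subset\cdots\subset C_J$ with $|C_j|=2j$ and $\mathrm{sum}(C_j)=y_j$. Indeed, $\mathbb Z_p$ contains $(p-1)/2$ disjoint pairs of any prescribed sum. Since $|C_{j-1}|<(p-1)/2$, one of these pairs is disjoint from $C_{j-1}$ and can be added to it.

Give rank $2j-1$ to $x$ and $x'$ for $x\in C_j\setminus C_{j-1}$. Give rank $2j$ to $s_j$, and rank $2J+1$ to the rest of the block.

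In $K^{j,i}$, no $M_C$ beats another, because $x$ and $x'$ are tied. Moreover,
$$r(N\setminus M_C)=r(\mathbb Z_p\setminus C),\qquad r(M_C\setminus N)=\min\{r(\mathbb Z_p\setminus C),\,2j\}.$$
Thus $N$ never beats $M_C$. The set $M_C$ beats $N$ exactly when $C_j\subseteq C$, which means $C=C_j$.

The result therefore contains all the sets $M_C$, and it contains $N$ exactly when bit $i$ of $y_j$ is zero. These are the two designated results, and all their combinations occur.

A block has at most $3p$ sources. Taking $\lfloor m/(3p)\rfloor$ disjoint blocks gives $D=\lfloor m/(3p)\rfloor Jb\ge mb/30$ profiles. ∎

The tests $(K^{j,i},N)$ of this proof are shattered, so Corollary 1 is tight up to a constant factor.

**Theorem 3.** *For $m,k\ge32$ and $0<\varepsilon\le1/48$,*
$$n_{\rm any}(m,k,\varepsilon)=\Theta\Bigl(\frac m\varepsilon\log\min\{m,\log k\}\Bigr).$$

*Proof.* The upper bound follows from Algorithm 1 and Corollary 1.

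The lower bound uses the standard argument of Ehrenfeucht et al. [7]. Give probability $4\varepsilon/D$ to each profile of Lemma 6, and the remaining probability to the trivial profile. Choose the combination of results uniformly.

Let $n<D/(8\varepsilon)$. The new profile is one of the $D$ and is absent from the examples with probability
$$4\varepsilon(1-4\varepsilon/D)^n>2\varepsilon .$$
In that case its two results are equally likely given the examples. The average error exceeds $\varepsilon$, and so does the error for some hidden ordering. ∎

## 5 Prediction by an ordering

Algorithm 1 is not required to answer all new profiles according to the same ordering. This section determines the cost of that requirement.

### 5.1 Orderings that explain the examples

**Lemma 7.** *Let $m,k\ge32$ and $0<\varepsilon\le1/48$. Every predictor that infers an ordering agreeing with all examples has error at most $\varepsilon$ with $O(\frac m\varepsilon\log\min\{m,k/\varepsilon\})$ examples.*

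*Proof.* The *error set* of an ordering $q$ is the set of $k$-profiles $K$ with $\Delta_q(K)\ne\Delta_r(K)$. The inferred ordering has no example in its error set.

Some error set of measure greater than $x$ is missed by all examples with probability at most $m^me^{-xn}$. Integrating over $x$ bounds the error by $(m\ln m+1)/n$.

The second bound uses a result of Blumer et al. [2]. Suppose a family of sets has at most $g$ distinct intersections with any $2n$ points, and let $x\ge8/n$. Then the probability that $n$ independent points miss some member of measure greater than $x$ is at most $2g\,2^{-xn/2}$.

Since $2n$ profiles give at most $2nk$ tests, Theorem 2 allows
$$g=\bigl(23(1+4nk/m)(1+\ln k)\bigr)^m .$$
Integrating over $x$ bounds the error by $(2\log g+5)/n$.

For $n=\lceil C\frac m\varepsilon\log\frac k\varepsilon\rceil$, the value $\log g$ is $O(m\log C+m\log\frac k\varepsilon)$. The error is at most $\varepsilon$ if the constant $C$ is large enough. ∎

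### 5.2 Combining families of maxsets

The lower bound needs profiles that check several conditions at once, whatever ordering is used to merge them.

Let $\mathcal A_1,\ldots,\mathcal A_L$ be nonempty families of sets of sources. No family has a member contained in another of its members. Different families may share sources.

Their *combination* uses $L+3$ new *frame* sources $g_0,g_1,g_2,h_1,\ldots,h_L$. Its maxsets are:

- the *frame pairs* $\{g_0,g_1\}$, $\{g_0,g_2\}$, $\{g_1,g_2\}$, and $\{g_1,h_j\}$ for each $j$;
- the sets $Z\cup\{g_0,h_j\}$, for each $j$ and each $Z\in\mathcal A_j$.

None of these contains another. An ordering is *framed* if it gives the same rank to all frame sources, and no smaller rank to any source occurring in the families.

**Lemma 8.** *An ordering is framed if and only if it leaves all frame pairs unbeaten. In that case, $Z\cup\{g_0,h_j\}$ is unbeaten if and only if $Z$ is unbeaten within $\mathcal A_j$.*

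*Proof.* Each maxset contains exactly two frame sources. Under a framed ordering, two maxsets with different frame sources do not beat each other, since each has a source of least rank that the other lacks. Two maxsets with the same frame sources come from the same family and compare as they do there.

Conversely, let all frame pairs be unbeaten. Two unbeaten pairs that share a source force their other two sources to be tied. This ties all frame sources. Finally, $Z\cup\{g_0,h_j\}$ does not beat $\{g_0,g_1\}$, so no source of $Z$ has a smaller rank than $g_1$. ∎

### 5.3 Lower bound

The idea comes from the lower bounds for proper learners [6, 3]. The examples only tell where a source is *not* located in the ordering. An arbitrary predictor can keep answering that it is not there. An ordering has to place it somewhere.

**Theorem 4.** *For $m,k\ge32$ and $0<\varepsilon\le1/48$,*
$$n_{\rm ord}(m,k,\varepsilon)=\Theta\Bigl(\frac m\varepsilon\log\min\{m,k/\varepsilon\}\Bigr).$$

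*Proof.* The upper bound is Lemma 7. For the lower bound, let
$$b_0=\Bigl\lfloor\frac{k-15}7\Bigr\rfloor,\qquad \ell=\min\Bigl\{\Bigl\lfloor\frac m{16}\Bigr\rfloor,\Bigl\lfloor\frac{b_0}{16\varepsilon}\Bigr\rfloor\Bigr\},\qquad b=\min\Bigl\{b_0,\Bigl\lfloor\frac\ell2\Bigr\rfloor\Bigr\},\qquad \beta=\frac b\ell .$$
Then $\ell\ge2$ and $\ell=\Omega(\min\{m,k/\varepsilon\})$.

Moreover, $16\varepsilon\le\beta\le1/2$. The first inequality follows from the definition of $\ell$ if $b=b_0$, and from $\beta\ge1/3$ otherwise.

Let $d=\lfloor m/6\rfloor$. It suffices to show that the error exceeds $\varepsilon$ when $n\le d\log\ell/(64\varepsilon)$.

*The profiles.* The sources are:

- $d$ *items* $z$, each with two copies $z'$ and $z''$;
- *markers* $s_0,\ldots,s_{\ell+1}$, and copies $s'_0,\ldots,s'_\ell$;
- $2b+7$ frame sources.

They are at most $3d+3\ell+10\le m$. The numbers $0,\ldots,\ell$ are called *positions*.

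For an item $z$ and a set $B$ of $b$ positions, the profile $K^{z,B}$ is the combination of the following $2b+4$ families. Each family has an intended result.

| Family | Intended unbeaten sets |
|---|---|
| $\{z\},\{z'\}$ | both |
| $\{z\},\{z''\}$ | both |
| $\{s_0\},\{z\}$ | $\{s_0\}$ |
| $\{z\},\{s_{\ell+1}\}$ | $\{z\}$ |
| $\{s_a\},\{s'_a\}$, for each $a\in B$ | both |
| $N_a,M_a,M'_a$, for each $a\in B$ | $M_a,M'_a$ |

The sets in the last row are
$$N_a=\{s_a,z\},\qquad M_a=\{s'_a,z,z'\},\qquad M'_a=\{s_a,s_{a+1},z''\}.$$

The profile has $7b+15\le k$ maxsets. Its intended result comprises the frame pairs and the maxsets that come from the intended sets. By Lemma 8, an ordering produces it exactly when it is framed and gives the intended result in every family.

If an ordering $q$ ties $z$ with its copies and $s_a$ with $s'_a$, comparing the differences of the three sets shows that:

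- $M_a$ beats $N_a$ exactly when $q(z)<q(s_a)$;
- $M'_a$ beats $N_a$ exactly when $q(s_{a+1})<q(z)$;
- neither $M_a$ nor $M'_a$ is beaten, provided that $q(s_a)\le q(s_{a+1})$.

*The hidden ordering.* Choose a position $a(z)$ for each item, uniformly and independently. Frame sources have rank $1$. The marker $s_a$ and its copy have rank $2a+2$. The item $z$ and its copies have rank $2a(z)+3$.

By the three facts above, this ordering gives the intended result on $K^{z,B}$ whenever $a(z)\notin B$.

*Every ordering has a bad position for every item.* For each ordering $q$ and item $z$, there is a position $a_q(z)$ such that $q$ does not give the intended result on any $K^{z,B}$ with $a_q(z)\in B$.

If $q$ misses the intended result in one of the first four families, any position will do. Otherwise, $z$ is tied with its copies and $q(s_0)<q(z)<q(s_{\ell+1})$. Let $a$ be the largest position with $q(s_a)\le q(z)$, so that $q(z)<q(s_{a+1})$.

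If $s_a$ and $s'_a$ are not tied, their family does not have the intended result. If they are tied, $N_a$ is unbeaten in its family. In both cases $a_q(z)=a$ has the required property.

*The distribution.* With probability $\gamma=16\varepsilon/\beta\le1$, choose an item $z$ uniformly. Then choose $B$ uniformly among the sets of $b$ positions that do not contain $a(z)$, and output $K^{z,B}$. With the remaining probability, output the trivial profile.

Each position other than $a(z)$ is in $B$ with probability $\beta$. Therefore an ordering $q$ is wrong on a new profile with probability at least
$$\frac{16\varepsilon}d\,\bigl|\{z\mid a_q(z)\ne a(z)\}\bigr| .\tag{3}$$

*The examples leave the positions uncertain.* All examples show their intended results, so they reveal at most the pairs $(z,B)$ that were drawn. Let $O_z$ be the set of positions that are in no $B$ drawn with $z$. Given these pairs, $a(z)$ is uniform on $O_z$. For the inferred ordering $q$, this implies
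$$\Pr[a_q(z)\ne a(z)]\ge\tfrac12\Pr[\,|O_z|\ge2\,].\tag{4}$$

The number $n_z$ of examples drawn with $z$ has mean $n\gamma/d\le\log\ell/(4\beta)$. By Markov's inequality, $n_z\le\log\ell/(2\beta)$ with probability at least $1/2$.

Condition on such a value of $n_z$ and on $a(z)$, and let $W=|O_z|-1$. Since $\beta\le1/2$,
$$\mathbb E\,W=\ell(1-\beta)^{n_z}\ge\ell\cdot4^{-\beta n_z}\ge1 .$$

Two given positions other than $a(z)$ are both outside $B$ with probability
$$\frac{(\ell-b)(\ell-b-1)}{\ell(\ell-1)}\le(1-\beta)^2 .$$
Hence $\mathbb E\,W^2\le\mathbb E\,W+(\mathbb E\,W)^2$. The Cauchy–Schwarz inequality gives $\Pr[W>0]\ge(\mathbb E\,W)^2/\mathbb E\,W^2\ge1/2$.

It follows that $\Pr[\,|O_z|\ge2\,]\ge1/4$. By (3) and (4), the error averaged over the hidden positions is at least $16\varepsilon/8=2\varepsilon$. Some choice of the positions therefore makes it greater than $\varepsilon$. ∎

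The lower bound does not assume that the inferred ordering agrees with the examples. By Lemma 7, the choice among those that do agree changes the worst case only by a constant factor.

## 6 Conclusions

This article determines, up to constant factors, how many error-free random examples are needed to predict priority base merging. The answer depends on whether the reliability of the sources has to be stated.

With at most $m$ maxsets in each merging, an ordering takes $\Theta(m\log m/\varepsilon)$ examples, while the next result alone takes $\Theta(m\log\log m/\varepsilon)$. With no bound on the maxsets, both take $\Theta(m\log m/\varepsilon)$. Weights need at most $\lceil m/\varepsilon\rceil$ in all cases, although they are numeric and an ordering is only qualitative.

Three questions remain open:

1. Algorithm 1 enumerates all outcomes. Whether its number of examples can be attained efficiently is not settled here, even when the maxsets are listed explicitly.
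2. The bound of Corollary 2 is not known to be tight. A profile of $m$ pairwise inconsistent formulae has $m$ maxsets, and all their nonempty disjunctions are obtainable. This leaves a gap of order $\log\log m$.
3. The examples are assumed correct. An operator who sometimes makes a wrong repair requires a separate analysis.
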